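# Exact Distribution of the Minimum Power for Coordinated Beamforming With One User per Cell

Claude

*Autonomous unpublished manuscript*

*Abstract*—Coordinated beamforming minimizes transmit power subject to signal-to-interference-and-noise-ratio (SINR) targets that are usually assumed feasible. Under fading, both feasibility and the minimum power are random. This paper finds their exact distribution for every finite network with one single-antenna user per cell and with channels independent across base-stations. The probability that the targets can be met within a power budget is a volume: that of the set of success-probability vectors which the dual uplink attains with nonadaptive powers under the same budget. Under independent Rayleigh fading with arbitrary path losses, the optimal dual powers have an explicit determinantal density. They also have the same law as the powers of a combinatorial network, in which each $M$-antenna base-station discards its $M-1$ strongest disturbances and overcomes the next one. In this Rayleigh model, with more cells than antennas per base-station, we obtain the density of the largest feasible common SINR and both of its tails, including constants. Finally, for any number of users per cell and generic channels, a network with $n$ users and $M<n$ antennas per base-station has a complementary network with $n-M$ antennas and the reciprocal largest SINR.

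*Index Terms*—Coordinated beamforming, uplink-downlink duality, feasibility, outage probability, interference functions

## I. INTRODUCTION

Coordinated beamforming lets the base-stations of a cellular network choose their beams jointly while each user's data remain at one base-station. Dahrouj and Yu [1] showed that the least weighted power meeting a set of SINR targets is found by a fixed-point iteration on a dual uplink. Each base-station runs its part of the iteration using only what it receives itself. They assume that the targets are feasible and evaluate the power by simulation over fading channels.

This paper asks how likely the targets are to be feasible, and how the minimum power is distributed, in a network of a given finite size. The minimum power is the value of a random cone program. Even with one antenna, feasibility is a condition on the spectral radius of a non-Hermitian random matrix.

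The main point of this paper is that the locality of the iteration makes the question exactly solvable when each cell has one user. If the channels are independent across base-stations, the coordinates of the iteration are independent random functions. We prove that the law of their fixed point depends only on the probability that each user meets its target at *fixed* powers. This yields the following results for $N$ cells with $M$ antennas each.

- For any such fading law, the distribution function of the minimum power is the volume of a deterministic region in $(0,1)^N$ (Theorem 1).
- For independent Rayleigh fading, the optimal dual powers have an explicit density and a description involving only order statistics (Theorem 2).
- For independent Rayleigh fading and $N>M$, the largest feasible common SINR has an explicit density and explicit tails (Theorem 4).

The upper tail is obtained from a duality that exchanges $M$ antennas for $n-M$, where $n>M$ is the number of users (Theorem 3). This duality holds for generic channels with any number of users per cell.

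### A. Related Work

The dual uplink goes back to [2], and its iteration is analyzed with the standard functions of [3]. Analyses of the optimum over random channels, such as [4], [5], let the numbers of antennas and users grow and obtain deterministic limits. For single-antenna lattice networks with randomly erased links, [6] studies the infeasibility probability and solves a nearest-neighbor chain exactly. In a single cell, the feasible targets do not depend on the channels as long as these are generic [7]. To our knowledge, no exact finite-size distribution was available for coordinated beamforming under fading.

Outage at fixed powers is well understood. The Rayleigh formula for the minimum-mean-squared-error (MMSE) receiver, which we use, is due to Gao, Smith and Clark [8]. Powers and beams designed from channel statistics are studied in [9], [10]. Theorem 1 shows that fixed-power outage probabilities also determine the performance of the fully adaptive system.

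Theorem 1 has a Boolean precedent in the equivalence of cascade and threshold models of Kempe, Kleinberg and Tardos [11]. For smooth models, its density form is akin to the Kac–Rice calculus for intersections of independent random hypersurfaces [12]. Our proof requires no smoothness. Theorem 3 combines the Naimark complement of frame theory [13] with an eigenvector argument of nonlinear Perron–Frobenius type [14].

### B. Organization

Section II formulates the problem. Section III derives the distribution of the minimum power. Section IV treats the largest feasible SINR. Section V gives examples, and Section VI concludes.

*Notations:* Vector inequalities are componentwise, $\log$ is the natural logarithm, and $\max_M$ is the $M$th largest member of a list. We write $a\sim b$ when $a/b\to1$.

## II. PROBLEM FORMULATION

### A. System Model

There are $N$ base-stations with $M$ antennas each and $K$ single-antenna users per cell, so there are $n=NK$ users. User $k$ is served by base-station $b(k)$. When $K=1$ we take $b(k)=k$. The channel from base-station $i$ to user $k$ is $h_{ik}\in\mathbb C^M$, and $H_i=[h_{i1},\dots,h_{in}]$. Direct channels are nonzero.

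*Rayleigh fading* means that the $h_{ik}$ are independent and distributed as $\mathcal{CN}(0,g_{ik}I)$, with arbitrary $g_{ik}>0$. Shadowing is covered by conditioning on the $g_{ik}$.

### B. Transmit Beamforming Problem

Given positive weights $\alpha_i$, targets $\gamma_k$ and noise power $\sigma^2$, the problem of [1] is

$$
\begin{aligned}
\text{minimize}\quad&\sum_k\alpha_{b(k)}\|w_k\|^2\\
\text{subject to}\quad&|h_{b(k)k}^Hw_k|^2\ge\gamma_k\Big(\sum_{l\ne k}|h_{b(l)k}^Hw_l|^2+\sigma^2\Big)\quad\forall k.
\end{aligned}\tag{1}
$$

Let $V$ be its value, with $V=\infty$ if it is infeasible. In the dual uplink with powers $\lambda$, the power that user $k$ needs is

$$
f_k(\lambda)=\min_{\|u\|=1}\ \gamma_k\,\frac{\alpha_{b(k)}+\sum_{l\ne k}\lambda_l|u^Hh_{b(k)l}|^2}{|u^Hh_{b(k)k}|^2}.\tag{2}
$$

The minimum is attained by the MMSE receiver.

Call a function $f:[0,\infty)^n\to(0,\infty)$ *admissible* if it is nondecreasing and $f(c\lambda)\le cf(\lambda)$ for all $c\ge1$. This is a weak form of the standard property [3], and the functions (2) have it.

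*Lemma 1:* Let $f_1,\dots,f_n$ be admissible. If $\lambda\ge f(\lambda)$ has a solution, it has a least solution $\lambda^*$, which is the limit of the iterates of $f$ from zero. Otherwise the iterates are unbounded, and we write $\lambda^*=\infty$. For the functions (2), $V=\sigma^2\sum_k\lambda_k^*$.

The last assertion is the duality of [1], with the infeasible case included. Appendix A gives a proof.

### C. Conventional Systems

With one user per cell, per-cell optimization gives beams matched to the direct channels [1, Sec. II-D]. Lemma 1 applies to this system as well, with $u$ in (2) fixed at $h_{kk}/\|h_{kk}\|$.

### D. Motivating Example

Take $K=M=1$, Rayleigh fading and a common target $\gamma$, and put $a_{il}=g_{il}/g_{ii}$. The target is feasible exactly when $\gamma\rho<1$. Here $\rho$ is the spectral radius of the matrix with zero diagonal and entries $a_{il}E_{il}/E_{ii}$, where the $E_{il}$ are independent unit exponentials.

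For two cells, $\rho$ is the geometric mean of the weights on the only cycle. For more cells, all cycles interact and the entries in a row are dependent. Nevertheless, Theorem 2 shows that for every $N\ge2$, $\rho$ has exactly the law of

$$
\max_{\text{cycles }\mathcal C}\ \Big(\prod_{(i,l)\in\mathcal C}a_{il}L_{il}\Big)^{1/|\mathcal C|},
$$

where the $L_{il}$ are independent and $\Pr(L_{il}>y)=1/(1+y)$.

## III. DISTRIBUTION OF THE MINIMUM POWER

Throughout this section $K=1$.

### A. The Volume Formula

For a fixed positive vector $\lambda$, define

$$F_i(\lambda)=\Pr\big(f_i(\lambda)\le\lambda_i\big).\tag{3}$$

For the functions (2), this is the probability that user $i$ meets its target in the dual uplink when the powers are not adapted to the fading. Let

$$
\mathcal R_p=\Big\{u\in(0,1)^N:\ u\le F(\lambda)\text{ for some }\lambda>0\text{ with }\sigma^2\sum_i\lambda_i\le p\Big\}.
$$

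*Theorem 1:* Let $f_1,\dots,f_N$ be independent random admissible functions. The law of $\lambda^*$, including its mass at $\infty$, depends only on $F_1,\dots,F_N$. It is the law of the least positive solution of

$$F_i(\lambda)\ge U_i,\qquad i=1,\dots,N,\tag{4}$$

taken to be $\infty$ if there is none, where the $U_i$ are independent and uniform on $(0,1)$.

In particular, if $H_1,\dots,H_N$ are independent, then for the coordinated system and for the conventional system, each with its own $F$,

$$
\Pr(V\le p)=\operatorname{vol}\mathcal R_p,\qquad \Pr(V<\infty)=\operatorname{vol}\bigcup_{p}\mathcal R_p.\tag{5}
$$

*Proof:* We replace the functions one at a time. Measurability follows from the iteration in Lemma 1.

Condition on $f_2,\dots,f_N$. For $t>0$, let $\Lambda(t)$ be the least solution of

$$\lambda_i\ge f_i(t,\lambda_2,\dots,\lambda_N),\qquad i\ge2.$$

A solution for $t$ is also a solution for every smaller $t$, and its multiple by $c\ge1$ is a solution for $ct$. There are therefore two cases. In the first, $\Lambda(t)$ exists for no $t$, and $\lambda^*=\infty$ whatever $f_1$ is. In the second, $\Lambda(t)$ exists for every $t$, and $\Lambda(ct)\le c\Lambda(t)$ for $c\ge1$.

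In the second case put

$$T=\{t>0:\ f_1(t,\Lambda(t))\le t\}.$$

If $t\in T$ and $c\ge1$, then

$$f_1(ct,\Lambda(ct))\le f_1(ct,c\Lambda(t))\le ct,$$

so $ct\in T$. Each $t\in T$ gives a solution $(t,\Lambda(t))$ of the full system. Conversely, any solution $\lambda$ of the full system satisfies $\Lambda(\lambda_1)\le(\lambda_2,\dots,\lambda_N)$, so $\lambda_1\in T$.

Hence $\lambda^*=\infty$ if $T$ is empty, and otherwise $\lambda^*=(\lambda_1^*,\Lambda(\lambda_1^*))$ with $\lambda_1^*=\min T$. Moreover, $\lambda_1^*\le t$ if and only if $t\in T$. Since $f_1$ is independent of $\Lambda$,

$$\Pr(\lambda_1^*\le t\mid f_2,\dots,f_N)=F_1(t,\Lambda(t)).$$

Thus the conditional law of the whole vector $\lambda^*$ involves $f_1$ only through $F_1$. We may replace $f_1$ by any independent admissible function with the same $F_1$. Repeating this for each coordinate proves the first assertion.

Next define the quantile function

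$$f_i^u(\lambda)=\inf\{x:\ \Pr(f_i(\lambda)\le x)\ge u\},\qquad 0<u<1.$$

It is positive and finite, and it inherits both inequalities in the definition of admissibility. Also, $f_i^u(\lambda)\le\lambda_i$ if and only if $F_i(\lambda)\ge u$. The independent admissible functions $f_i^{U_i}$ therefore have success probabilities $F_i$, and their system of inequalities is (4).

The least solution of (4) has $\sigma^2\sum_i\lambda_i\le p$ exactly when $U\in\mathcal R_p$. Since the function (2) for user $i$ depends only on $H_i$, Lemma 1 gives (5). ∎

Theorem 1 allows antenna correlation, line-of-sight components and arbitrary dependence within each $H_i$. It also bounds the value of adapting the uplink powers. Let $P_0$ be the supremum of $\prod_iF_i(\lambda)$ within the budget $p$, and suppose $P_0>0$. Then $\mathcal R_p\subset\{u:\prod_iu_i\le P_0\}$, so

$$P_0\le\Pr(V\le p)\le P_0\sum_{j=0}^{N-1}\frac{\log^j(1/P_0)}{j!}.$$

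The restriction to one user per cell is essential. Two users of one single-antenna base-station are feasible exactly when $\gamma_1\gamma_2<1$, whatever the fading. Under Rayleigh fading, (5) would give a number strictly between zero and one.

### B. Rayleigh Fading

For $l\ne i$, set $a_{il}=g_{il}/g_{ii}$ and

$$
x_{il}=\gamma_ia_{il}\frac{\lambda_l}{\lambda_i},\qquad p_{il}=\frac{x_{il}}{1+x_{il}},\qquad \nu_i=\frac{\gamma_i\alpha_i}{g_{ii}\lambda_i}.\tag{6}
$$

The result of [8] is that $F_i(\lambda)$ equals the sum of the first $M$ Taylor coefficients of $s\mapsto e^{\nu_is}\prod_{l\ne i}(1+x_{il}s)$, divided by the value of this function at $s=1$. Equivalently,

$$F_i(\lambda)=\Pr(Y_i\le M-1),\qquad Y_i=Z_i+\sum_{l\ne i}B_{il},\tag{7}$$

where $Z_i$ is Poisson with mean $\nu_i$, $B_{il}$ is Bernoulli with mean $p_{il}$, and all are independent. Define

$$c_{il}=p_{il}(1-p_{il})\Pr(Y_i-B_{il}=M-1).\tag{8}$$

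Let the $L_{il}$ be as in Section II-D. Let $T_{i1}<T_{i2}<\cdots$ be the arrival times of unit-rate Poisson processes, independent of each other and of the $L_{il}$.

*Theorem 2:* For $K=1$ and Rayleigh fading, the following hold.

1) The optimal dual power vector $\lambda^*$ has the law of the least solution of

$$
\lambda_i\ge\frac{\gamma_i}{g_{ii}}\,\operatorname{max}_M\Big(\{g_{il}L_{il}\lambda_l\}_{l\ne i},\ \{\alpha_i/T_{im}\}_{m\ge1}\Big),\qquad i=1,\dots,N.\tag{9}
$$

2) Give edge $i\to l$ of the complete directed graph the weight $\gamma_ia_{il}L_{il}$. The feasibility probability equals the probability that one can delete at most $M-1$ outgoing edges at each vertex and leave no cycle whose weights have product greater than one.

3) For every Borel set $A\subset\mathbb R^N$,

$$\Pr(V<\infty,\ \log\lambda^*\in A)=\int_A\det C(e^{t})\,dt,\tag{10}$$

where $C_{il}=-c_{il}$ for $l\ne i$ and $C_{ii}=\nu_i\Pr(Y_i=M-1)+\sum_{l\ne i}c_{il}$.

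*Proof:* The right-hand sides of (9) are independent admissible functions. The $i$th inequality holds exactly when at most $M-1$ members of its list exceed $g_{ii}\lambda_i/\gamma_i$. The member indexed by $l$ does so with probability $p_{il}$. The number of members $\alpha_i/T_{im}$ that do so is Poisson with mean $\nu_i$. The success probabilities are therefore (7), and Theorem 1 gives part 1.

Scaling $\lambda$ up makes the terms $\alpha_i/T_{im}$ irrelevant. So (9) is solvable exactly when some $\lambda>0$ satisfies $\gamma_ia_{il}L_{il}\lambda_l\le\lambda_i$ on all but at most $M-1$ edges out of each vertex. Deleting the exceptional edges leaves only cycles of product at most one. Conversely, given such a deletion, take $\lambda_i$ to be the largest product along a remaining path from $i$, counting the empty path as one. This proves part 2.

Differentiating (7) shows that $C$ is the Jacobian of $F$ with respect to $t=\log\lambda$. It is strictly diagonally dominant with positive diagonal, so $\det C>0$.

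The map $F$ is also injective. If $\lambda\ne\lambda'$, we may assume that $c=\max_l\lambda_l'/\lambda_l>1$. At an index $i$ attaining the maximum,

$$F_i(\lambda')\ge F_i(c\lambda)>F_i(\lambda).$$

The least solution of (4) satisfies $F(\lambda)=U$, because a strict inequality in coordinate $i$ would allow $\lambda_i$ to be lowered. Hence the left side of (10) is $\operatorname{vol}F(e^A)$, and a change of variables proves part 3. ∎

For the conventional system, $\|h_{ii}\|^2/g_{ii}$ is a Gamma variable of shape $M$, and the normalized interference gains are independent unit exponentials $E_{il}$. Conditioning on the latter, $F_i$ is the probability that a Poisson variable of mean $\nu_i+\sum_lx_{il}E_{il}$ is at most $M-1$. This is (7) with $B_{il}$ replaced by a geometric variable $B_{il}'$ satisfying $\Pr(B_{il}'\ge j)=p_{il}^j$.

By Theorem 1, the whole effect of coordination on the law of the minimum power is therefore to replace $B_{il}'$ by $\min(B_{il}',1)$. An interferer uses up a geometric number of antennas without coordination, and at most one with it.

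## IV. THE LARGEST FEASIBLE SINR

Let $\mu(H,\gamma)$ be the supremum of the $c$ for which the target vector $c\gamma$ is feasible. Then $\Gamma=\mu(H,\mathbf 1)$ is the largest feasible common SINR, understood as a supremum. For generic channels, zero-forcing gives $\Gamma=\infty$ when $n\le M$. We therefore assume $n>M$.

### A. Complementary Networks

In this subsection $K$ is arbitrary. Let $R_i\subset\mathbb C^n$ be the row space of $H_i$. The *complementary network* has the same users and cells. Its channel matrices $H_i^\perp$ are of size $(n-M)\times n$ and have row spaces $R_i^\perp$.

*Theorem 3:* Suppose that $n>M$ and that every $M\times M$ minor of every $H_i$ is nonzero. Then, with reciprocals taken componentwise,

$$\mu(H,\gamma)\,\mu(H^\perp,1/\gamma)=1.\tag{11}$$

Under Rayleigh fading, $\Gamma$ for $M$ antennas and gains $g_{ik}$ has the law of $1/\Gamma$ for $n-M$ antennas and gains $1/g_{ik}$.

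*Proof:* For $\lambda>0$, the noiseless uplink SINR of user $k$ is

$$s_k(\lambda)=\max_{0\ne v\in R_{b(k)}}\frac{\lambda_k|v_k|^2}{\sum_{l\ne k}\lambda_l|v_l|^2}.$$

By Lemma 1 and scaling, the targets are feasible exactly when $s(\lambda)>\gamma$ in every coordinate for some $\lambda$. Thus

$$\mu(H,\gamma)=\sup_{\lambda>0}\min_k s_k(\lambda)/\gamma_k.$$

Let $D=\operatorname{diag}(\lambda)$, and let $P$ be the orthogonal projector onto $R_{b(k)}D^{1/2}$. The assumption on the minors gives $0<P_{kk}<1$, and $s_k=P_{kk}/(1-P_{kk})$. The orthogonal complement of this subspace is $R_{b(k)}^\perp D^{-1/2}$, with projector $I-P$. Therefore the complementary network has

$$s_k^\perp(1/\lambda)=1/s_k(\lambda).\tag{12}$$

Call $\lambda^\circ>0$ *balanced* if $s_k(\lambda^\circ)/\gamma_k$ has the same value for all $k$. That value is then $\mu(H,\gamma)$, because any $\lambda$ has $s_k(\lambda)\le s_k(\lambda^\circ)$ at an index minimizing $\lambda_k/\lambda_k^\circ$. By (12), $1/\lambda^\circ$ is balanced for $(H^\perp,1/\gamma)$ with the reciprocal value. So (11) follows once a balanced vector is found.

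Order the powers as $\lambda_{(1)}\ge\dots\ge\lambda_{(n)}$, and let $k_+$ and $k_-$ be the first and last users in this order. Any $M$ coordinates of a vector in $R_i$ can be prescribed, and they determine the rest. So $k_+$ can null the users of ranks $2,\dots,M$. For $k_-$, the coordinate $|v_{k_-}|$ is bounded by a constant times the norm of the coordinates of ranks $1,\dots,M$. Hence, for some $c>0$ depending only on $H$,

$$
s_{k_+}\ge c\,\frac{\lambda_{(1)}}{\lambda_{(M+1)}},\qquad s_{k_-}\le\frac{\lambda_{(n)}}{c\,\lambda_{(M)}},\qquad\text{so}\qquad\frac{s_{k_+}}{s_{k_-}}\ge c^2\frac{\lambda_{(1)}}{\lambda_{(n)}}.\tag{13}
$$

The functions $\gamma_k\lambda_k/s_k(\lambda)$ are continuous and bounded on the open unit simplex. Add $\varepsilon>0$ to each and normalize their sum to one. The resulting map sends the open simplex into a compact convex subset of it, so it has a fixed point by Brouwer's theorem. At that point, for some scalar $r$,

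$$\gamma_k/s_k(\lambda)=r-\varepsilon/\lambda_k\quad\forall k.$$

This implies $s_{k_+}/\gamma_{k_+}\le s_{k_-}/\gamma_{k_-}$. By (13), $\lambda_{(1)}/\lambda_{(n)}$ is bounded independently of $\varepsilon$. Any limit point as $\varepsilon\to0$ is positive and balanced.

Under Rayleigh fading, $R_i$ is a uniformly random $M$-dimensional subspace multiplied by $\operatorname{diag}(g_{ik}^{1/2})$. Its complement is a uniformly random $(n-M)$-dimensional subspace multiplied by $\operatorname{diag}(g_{ik}^{-1/2})$. Since $\Gamma$ depends only on the row spaces, the last assertion follows. ∎

### B. Density and Tails

We return to $K=1$. In this subsection, $p_{il}$ and $c_{il}$ are evaluated with $\nu_i=0$, $\gamma_i=e^\theta$ and $\lambda=e^t$. They are unchanged when a constant is added to $t$, so we normalize one coordinate of $t$ to zero. Define

$$J(\theta,t)=\sum_\varphi\kappa(\varphi)\prod_{i=1}^Nc_{i\varphi(i)}.\tag{14}$$

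The sum is over maps $\varphi$ of $\{1,\dots,N\}$ into itself that have no fixed point and exactly one cycle, and $\kappa(\varphi)$ is the length of that cycle. Also define

$$A_m^\pm=\sum_{|S|=m+1}\ \prod_{i,l\in S,\ i\ne l}a_{il}^{\pm1},$$

where $S$ ranges over sets of cells.

*Theorem 4:* For $K=1$, Rayleigh fading and $N>M$, the variable $\log\Gamma$ has density $\int_{\mathbb R^{N-1}}J(\theta,t)\,dt$. With $m=N-M$,

$$
\Pr(\Gamma\le\gamma)\sim(M+1)^MA_M^+\,\gamma^{M(M+1)}\log^M(1/\gamma),\qquad\gamma\to0,\tag{15}
$$

$$
\Pr(\Gamma>\gamma)\sim(m+1)^mA_m^-\,\gamma^{-m(m+1)}\log^m\gamma,\qquad\gamma\to\infty.\tag{16}
$$

*Proof:* Put $X_i=\sum_{l\ne i}B_{il}$ and $G_i(\theta,t)=\Pr(X_i\ge M)$. We first show that $G$ is a diffeomorphism from $\mathbb R\times\mathbb R^{N-1}$ onto $(0,1)^N$.

All $c_{il}$ are positive. With $d_i=\sum_{l\ne i}c_{il}$,

$$\partial_\theta G_i=d_i,\qquad\partial_{t_i}G_i=-d_i,\qquad\partial_{t_l}G_i=c_{il}\quad(l\ne i).$$

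Expand the Jacobian determinant along the $\theta$ column. By the matrix-tree theorem, its absolute value is $\sum_rd_r\tau_r$, where $\tau_r$ is the total $c$-weight of spanning trees directed toward $r$. Adding an edge out of $r$ to such a tree gives a map $\varphi$ as in (14), and each $\varphi$ arises $\kappa(\varphi)$ times. The absolute Jacobian is therefore $J>0$.

If $i$ maximizes $t_i-t_i'$, then

$$G_i(\theta,t)\le G_i(\theta,t'),\tag{17}$$

with strict inequality unless $t-t'$ is constant. Since $G_i$ is strictly increasing in $\theta$, this shows that $G$ is injective.

Suppose next that $G(\theta,t)$ stays in a compact subset of the open cube. If $y$ is the $M$th largest of the $p_{il}$, $l\ne i$, then $y^M\le G_i\le Ny$. So $y$ stays away from zero and one. Apply this to the indices with the largest and smallest $t_i$. It shows that

$$\theta+t_{(M+1)}-t_{(1)}\qquad\text{and}\qquad\theta+t_{(M)}-t_{(N)}$$

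are bounded. Their difference is at least $t_{(1)}-t_{(N)}\ge0$, so $t$ and $\theta$ are bounded. Thus $G$ is proper. Its image is both open and closed in the cube, and hence is the whole cube.

As $c\to\infty$, $F_i(ce^t)$ increases strictly to $1-G_i(\theta,t)$. So (4) is solvable exactly when $G(\theta,t)<\mathbf 1-U$ in every coordinate for some $t$. Write $\mathbf 1-U=G(\theta_U,t_U)$. If $\theta<\theta_U$, then $t=t_U$ works. If $\theta\ge\theta_U$, then (17), applied at an index maximizing $t_U-t$, rules out every $t$.

The common target $e^\theta$ is feasible exactly when $e^\theta<\Gamma$. By Theorem 1, $\log\Gamma$ therefore has the law of $\theta_U$. The pair $(\theta_U,t_U)$ has density $J$, which proves the first assertion.

Appendix B derives (15) from this density. Theorem 3 then gives (16). ∎

## V. EXAMPLES

*Three cells.* Take $N=3$, $K=M=1$, Rayleigh fading with equal gains, and targets of 0 dB. The noiseless success probability of user 1 is $\lambda_1^2/[(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)]$, and similarly for the others.

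Every positive $\lambda$ is proportional to $(\cot\phi_1,\cot\phi_2,\cot\phi_3)$ for the angles of an acute triangle. The three probabilities then become $\cos^2\phi_i$. The volume (5) is

$$
\iint_{\substack{\phi_1,\phi_2<\pi/2\\ \phi_1+\phi_2>\pi/2}}\cos^2(\phi_1+\phi_2)\sin2\phi_1\sin2\phi_2\,d\phi_1\,d\phi_2=\frac14-\frac{\pi^2}{64}\approx0.0958.
$$

To evaluate it, note that $\phi_i\mapsto\pi/2-\phi_i$ preserves the integrand, so the integral is half of that over the square. By Theorems 3 and 4, a second antenna at each base-station raises the feasibility probability to $3/4+\pi^2/64\approx0.9042$.

*The benefit of coordination.* Take $K=1$, $N>M$ and Rayleigh fading. The conventional system is infeasible whenever

$$\gamma^2a_{12}a_{21}E_{12}E_{21}\ge W_1W_2,$$

where $W_1,W_2$ are independent Gamma variables of shape $M$. Integrating over $x<W_1<1$ shows that $\Pr(W_1W_2\le x)$ is at least a constant times $x^M\log(1/x)$ for small $x$. The conventional infeasibility probability is thus at least of order $\gamma^{2M}\log(1/\gamma)$. With four antennas, its exponent is at most 8, while (15) gives 20 for the coordinated system.

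*Several users per cell.* Theorem 3 has the following consequences.

- With $n=2M$ users and Rayleigh fading with equal gains, $\Gamma$ in decibels is symmetrically distributed about 0 dB, for any number of cells.
- With $n=M+1$ and generic channels, let $z_i$ span the null space of $H_i$. The complementary network has one antenna, so $\Gamma$ is the spectral radius of the matrix with zero diagonal and entries $|z_{b(k),l}/z_{b(k),k}|^2$.
- The six-user, four-antenna network of [1, Fig. 4] has the reciprocal $\Gamma$ of a two-antenna network.

## VI. CONCLUSION

With one user per cell and channels independent across base-stations, fixed-power outage probabilities determine the exact law of the minimum power of coordinated beamforming. Under Rayleigh fading this gives explicit densities and an equivalent network built from order statistics. For several users per cell, this paper proves only the complementary-network identity and does not determine the distribution. The distribution of the maximum per-antenna power also remains open.

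## APPENDIX

### A. Proof of Lemma 1

If $\lambda/c\le\lambda'\le c\lambda$, then $f(\lambda)/c\le f(\lambda')\le cf(\lambda)$. Hence $f$ is continuous on the positive orthant. The iterates from zero increase, are positive after the first step, and lie below every solution. If they are bounded, their limit is a fixed point and hence the least solution.

Now write $w_k=\sqrt{P_k}\,u_k$ with unit vectors $u_k$, and let $e_k=|u_k^Hh_{b(k)k}|^2$. Feasibility requires $e_k>0$. Put

$$
Q_{kl}=\frac{\gamma_k|u_k^Hh_{b(k)l}|^2}{e_k}\ \ (l\ne k),\qquad Q_{kk}=0,\qquad\beta_k=\frac{\gamma_k\alpha_{b(k)}}{e_k},\qquad q_k=\frac{P_ke_k}{\gamma_k}.
$$

For these directions, (1) minimizes $\beta^Tq$ subject to $q\ge Q^Tq+\sigma^2\mathbf 1$. This system and the system $\lambda\ge Q\lambda+\beta$ each have a nonnegative solution exactly when $Q$ has spectral radius below one. In that case the minimum is

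$$\sigma^2\mathbf 1^T(I-Q)^{-1}\beta=\sigma^2\min\{\mathbf 1^T\lambda:\ \lambda\ge0,\ \lambda\ge Q\lambda+\beta\}.$$

Finally, $\lambda\ge f(\lambda)$ holds exactly when $\lambda\ge Q\lambda+\beta$ for some choice of directions. Minimizing over the directions completes the proof. ∎

### B. Proof of (15)

Put $\ell=-\theta=\log(1/\gamma)\ge1$ and $q(z)=\min(1,e^z)$. Constants $C_0$ depend only on $N$ and the $a_{il}$. We have

$$p_{il}\le C_0\,q(t_l-t_i-\ell),\qquad 1-p_{il}\le C_0\,q(t_i-t_l+\ell).$$

Partition the $t$-space according to the set $S$ of its $M+1$ largest coordinates. Let $j$ be the index of the $M$th largest, and put $z_i=t_i-t_j+\ell$ for $i\notin S$. Let $r(t_S)$ denote the largest minus the smallest coordinate in $S$.

*Domination.* From (8),

$$c_{il}=(1-p_{il})\Pr(B_{il}=1,\,X_i=M)=p_{il}\Pr(B_{il}=0,\,X_i=M-1).$$

Hence $d_i\le N\min\{\Pr(X_i\ge M),\ \Pr(X_i\le M-1)\}$.

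For $i\in S$, a union bound over sets of $M$ interferers gives

$$d_i\le C_0\prod_{l\in S\setminus\{i\}}q(t_l-t_i-\ell).$$

A pair in $S$ whose coordinates differ by $\Delta\ge0$ contributes

$$q(\Delta-\ell)\,q(-\Delta-\ell)=\gamma^2e^{-(\Delta-\ell)^+}$$

to the product of these bounds.

Now let $i\notin S$. The event $X_i\ge M$ requires $B_{il}=1$ for some $l$ with $t_l\le t_j$. The event $X_i\le M-1$ requires $B_{il}=0$ for some $l$ with $t_l\ge t_j$. Thus

$$d_i\le C_0\min\{q(-z_i),q(z_i)\}=C_0e^{-|z_i|}.$$

Since $J\le N\prod_id_i$,

$$J\le C_0\,\gamma^{M(M+1)}\,e^{-(r(t_S)-\ell)^+}\prod_{i\notin S}e^{-|z_i|}.\tag{18}$$

Normalize a coordinate in $S$ to zero, substitute $t_S=\ell\xi$, and use $(\xi,z)$ as variables. The Jacobian is $\ell^M$. By (18), $J/\gamma^{M(M+1)}$ is dominated by the integrable function $C_0e^{-(r(\xi)-1)^+}\prod_{i\notin S}e^{-|z_i|}$. It tends to zero wherever $r(\xi)>1$.

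*Pointwise limit.* Fix $z$, and fix $\xi$ with distinct coordinates and $r(\xi)<1$. For large $\ell$, the set $S$ does consist of the $M+1$ largest coordinates.

For $i\in S$, all $p_{il}$ tend to zero, and each one with $l\notin S$ is negligible compared with each one with $l\in S$. Put $\Pi_i=\prod_{l\in S\setminus\{i\}}p_{il}$. Then $c_{il}/\Pi_i$ tends to one for $l\in S\setminus\{i\}$ and to zero for $l\notin S$. The factors $e^{t_l-t_i}$ cancel in pairs, so

$$\prod_{i\in S}\Pi_i\sim\gamma^{M(M+1)}\prod_{i,l\in S,\ i\ne l}a_{il}.$$

For $i\notin S$, $p_{il}\to1$ for the $M-1$ largest coordinates. Also $p_{ij}=\psi(\log a_{ij}-z_i)$, where $\psi(y)=1/(1+e^{-y})$, and all other $p_{il}$ tend to zero. Hence $c_{ij}\to\psi'(\log a_{ij}-z_i)$, whose integral over $z_i$ is one. All other $c_{il}$ tend to zero.

The surviving terms of (14) are the maps that send $S$ into $S$ and all other indices to $j$. Their total $\kappa$-weight is $\sum_rd_r\tau_r$ for the complete graph on $S$ with unit weights. By Cayley's formula, this is

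$$(M+1)\cdot M\cdot(M+1)^{M-1}=M(M+1)^M.$$

The set $\{r(\xi)<1\}$ has volume $M+1$, since each choice of the smallest coordinate contributes a unit cube. Dominated convergence and summation over $S$ give

$$\int J(\theta,t)\,dt\sim M(M+1)^{M+1}A_M^+\,|\theta|^Me^{M(M+1)\theta},\qquad\theta\to-\infty.$$

Integrating in $\theta$ proves (15). ∎
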